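# The Complexity of Sorting Graphon Samples: From Graph Isomorphism to Lattice Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graphon estimators begin by sorting the nodes of the observed graphs into a common order. We study the cost of this step for dense graphs. The task is to match two independent $n$-node samples of one $\alpha$-Hölder graphon so that their edge probabilities agree up to mean squared error $n^{-c}$, for some $c>0$. Unlimited time suffices for every $\alpha$. We prove a dichotomy at $\alpha=1/2$. For $\alpha>1/2$, the task is solvable in quasi-polynomial time, and it is solvable in randomized polynomial time if and only if graph isomorphism is. For $\alpha\le1/2$, it is at least as hard as approximating the shortest vector length of a worst-case lattice within some polynomial factor. The same lattice hardness holds at every smoothness if the latent density may vanish, and for Lipschitz graphons with uniform latent variables once $c>1/2$.

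## 1 INTRODUCTION

Networks of the same kind seldom share their nodes. A graphon explains their resemblance through latent variables: each node receives a point of $[0,1]$, and these points determine the edge probabilities. To combine several networks in one estimate, a method must decide which nodes play the same role.

One approach minimizes a Gromov–Wasserstein (GW) distance (Xu et al., 2021; Xia et al., 2023), which is expensive. Another sorts the nodes and smooths the result (Chan and Airoldi, 2014). SIGL (Azizpour et al., 2025) follows the second approach and learns the order with a graph neural network. Its guarantee for $\mathcal L$-Lipschitz graphons contains a term $4\mathcal L^2\tau^2$, where $\tau$ is the error of the learned latent variables. That term is left to the expressiveness of the network.

We ask whether *any efficient algorithm* can supply the order. We require only that matched nodes have similar edge probabilities, so identifiability plays no role. The answer is governed by two classical computational problems. Our contributions are the following.

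1) For $\alpha$-Hölder graphons with $\alpha>1/2$, sorting at some polynomial rate is *equivalent to graph isomorphism*. This gives a quasi-polynomial algorithm with no assumption on degrees, rank or separation of rows.

2) For $\alpha\le1/2$, sorting at any polynomial rate solves a *worst-case lattice problem*. The same holds for arbitrarily smooth graphons whose latent density may vanish. Under a subexponential lattice assumption, the best polynomial-time error on these classes is only polylogarithmically small, although polynomially small error is statistically attainable.

3) In the Lipschitz model of SIGL, error $n^{-c}$ with $c>1/2$ is lattice-hard, while $O(\log n/n)$ is statistically attainable.

4) The reductions extend to two-sample testing and to the GW error of estimators that fit a small model to an average of sorted graphs.

**Related works.** The closest work is Zhang (2018), which gives a consistent polynomial-time matching method for Lipschitz graphons. Fast ordering is known under monotone degrees (Chan and Airoldi, 2014) or Robinson structure (Janssen and Smith, 2022). For estimating edge probabilities, Luo and Gao (2024) give evidence of a computational gap through low-degree polynomials. Our lower bounds are reductions and apply to all algorithms.

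Hardness is known for robust graph isomorphism (O'Donnell et al., 2014) and for transport distances between graphs (Breitung et al., 2026). There an adversary chooses both graphs, whereas ours are independent samples of one model.

Our lattice construction adapts the gauge symmetry of Cai et al. (1992) to circles. Bürgisser et al. (2024) connected approximate torus orbits with lattices, and Bruna et al. (2021) used lattices to prove hardness for Gaussian mixtures. Space-filling curves were applied to graphons by Janson and Olhede (2021). Our algorithm borrows neighborhood smoothing (Zhang et al., 2017), cutting along distance layers (Chepoi and Dragan, 2000), and shifted rounding as used in replicable learning (Impagliazzo et al., 2022).

## 2 BACKGROUND

**Graphon.** A graphon is a symmetric measurable function $\omega:[0,1]^2\to[0,1]$. Draw independent latent variables $\eta_1,\dots,\eta_n$ and put $P_{ij}=\omega(\eta_i,\eta_j)$. Given $P$, the symmetric adjacency matrix $A$ has independent $\mathrm{Bernoulli}(P_{ij})$ entries above its zero diagonal. We write
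$$\langle X,Y\rangle=n^{-2}\sum_{i,j}X_{ij}Y_{ij},\qquad \|X\|^2=\langle X,X\rangle,\qquad X^\pi_{ij}=X_{\pi(i)\pi(j)}.$$
The squared GW distance $\delta_2^2$ between two models is the infimum of $\mathbb E(\omega(x,y)-\omega'(x',y'))^2$. Here $(x,x')$ and $(y,y')$ are independent draws from a coupling of the two latent laws.

**Smoothness.** In the class $\mathcal H_\alpha$, the latent variables are uniform. For $\alpha\le1$ we require $|\omega(x,y)-\omega(x',y)|\le|x-x'|^\alpha$. For $\alpha>1$, put $q=\lceil\alpha\rceil-1$. We require the partial derivatives of orders $1,\dots,q$ to be bounded by 1, and those of order $q$ to be $(\alpha-q)$-Hölder with constant 1. For $\alpha\ge1$, the class $\mathcal G_\alpha$ has the same graphons but allows any latent density bounded by 2.

**Estimation.** Two known bounds hold for every latent law. Least squares attains
$$\mathbb E\|\hat P-P\|^2=O\big(n^{-2\alpha/(\alpha+1)}+\log n/n\big) \tag{1}$$
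(Gao et al., 2015). Universal singular value thresholding (USVT) attains $O(n^{-2\alpha/(2\alpha+1)})$ in polynomial time (Xu, 2018). On $\mathcal H_\alpha$ with $\alpha\ge1$, passing from this loss to $\delta_2^2$ costs $O(1/n)$ (Klopp et al., 2017).

**Graph isomorphism (GI).** GI asks whether two finite graphs are isomorphic. Finding an isomorphism between graphs with colored vertices and edges reduces to it in polynomial time (Köbler et al., 1993). GI is solvable in quasi-polynomial time, that is, $\exp((\log n)^{O(1)})$ (Babai, 2016).

**Lattices.** The problem $\mathrm{GapSVP}_\gamma$ asks whether the shortest nonzero vector of a given $m$-dimensional lattice has length at most 1 or more than $\gamma$. Its presumed hardness for polynomial $\gamma$ underlies lattice cryptography.

In learning with errors (LWE), one must recover $\mathbf s\in\mathbb Z_Q^m$ from independent samples
$$(\mathbf a_j,b_j),\qquad b_j=\mathbf a_j^\top\mathbf s/Q+e_j \bmod 1.$$
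The vector $\mathbf a_j$ is uniform in $\mathbb Z_Q^m$, and $e_j\sim\mathcal N(0,\sigma^2/2\pi)$.

**Fact 1** (Regev, 2009; Peikert, 2009; see Brakerski et al., 2013). *Let $\sigma\in(0,1)$, $Q\ge2^m$ and $\sigma Q\ge2\sqrt m$. For some $\gamma=\tilde O(m/\sigma)$, worst-case $\mathrm{GapSVP}_\gamma$ reduces, in classical randomized time $\mathrm{poly}(m,\log Q)$, to recovering $\mathbf s$ with overwhelming probability.*

## 3 THE COMPLEXITY OF SORTING

Section 3.1 gives the algorithm for $\alpha>1/2$, and Section 3.2 gives the lattice lower bounds. Both concern the following task.

**Problem 1.** *Given independent $n$-node graphs $A,A'$ from the same model, find a permutation $\pi$ that makes $\|P-P'^{\pi}\|^2$ small.*

An *aligner* is a randomized algorithm for Problem 1. Its *risk* on a class is its largest expected error over that class. Every sorting method gives an aligner by matching equal ranks. On $\mathcal H_1$, latent estimates with maximum error $\tau$ give risk $O(\mathbb E\tau^2+1/n)$, because the node of estimated rank $i$ lies within $2\tau$ of the $i$th order statistic.

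Exhaustive search provides two baselines.

**Proposition 1 (Baselines).** *With unlimited time, one can attain risk $O(n^{-\alpha})$ on $\mathcal H_\alpha$ for $\alpha<1$. For $\alpha\ge1$, one can attain $O(\log n/n)$ on $\mathcal H_\alpha$ and $O(n^{-1/2})$ on $\mathcal G_\alpha$. In polynomial time, one can attain $O((\log n)^{-\min(\alpha,1)/2})$ on each of these classes.*

### 3.1 Sorting with landmarks

The rows $\omega(x,\cdot)$ form a connected set of dimension at most $1/\alpha$. If this is less than 2, a typical level set of a Lipschitz function falls apart into small clusters. We choose functions that both samples can evaluate, so both samples find the same clusters.

Assume $1/2<\alpha\le1$; for larger $\alpha$, use the algorithm for $\alpha=1$. Set
$$\delta=n^{-1/25},\quad r=\delta^{1/20},\quad \Delta=r^{10},\quad \varepsilon=r^{(2-1/\alpha)/12},\quad T=\lceil\varepsilon^{-6}\rceil.$$

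**Step 1: Estimating distances.** In each graph, let
$$N_i=\{j:\ |(A^2)_{il}-(A^2)_{jl}|\le2n^{5/6}\text{ for all }l\ne i,j\}.$$
Let $\hat P_{ij}$ be the mean of $A$ on $N_i\times N_j$, and put $\hat d(i,j)=\max_l|\hat P_{il}-\hat P_{jl}|$.

**Step 2: Finding landmarks.** Fix a root node $i_0$, a level $h$ and a scale $s$. Define
$$\hat B_t(i)=\min_{i_1,\dots,i_t:\ i_t=i}\ \max_{1\le l\le t}\hat d(i_{l-1},i_l),\qquad \hat u(i)=\min_{1\le t\le T}|\hat B_t(i)-h|. \tag{2}$$
Keep the nodes with $\hat u\le s$, and join two of them when $\hat d\le s$. The connected components are the *landmarks*. Each kept node has penalty
$$\hat p(i)=\tfrac4\Delta(\hat u(i)-s+\Delta)_+ .$$
Add one further landmark, consisting of a copy of the root with penalty zero. For landmarks $C,C'$, put
$$\hat D_C(i)=\min_{j\in C}[\hat d(i,j)+\hat p(j)],\qquad \hat E_{CC'}=\min_{j\in C,\,j'\in C'}[\hat P_{jj'}+\hat p(j)+\hat p(j')]. \tag{3}$$
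The outcome is *admissible* if:

- there are at most $1/r$ landmarks;
- each landmark has $\hat d$-diameter at most $\varepsilon$ and contains a node of penalty at most $\varepsilon$;
- every node satisfies $\min_C\hat D_C(i)\le5\varepsilon$.

**Step 3: Matching landmarks.** Let $\psi_C(i)$ be proportional to $(6\varepsilon-\hat D_C(i))_+$, with $\sum_C\psi_C(i)=1$. The *mass* of $C$ is $n^{-1}\sum_i\psi_C(i)$. Round the masses and the numbers $\hat E_{CC'}$ by $x\mapsto\lfloor(x+\xi)/r^2\rfloor$. This gives a colored complete graph, with loops, on the landmarks.

Use node 1 as the first graph's root. Try every root of the second graph and all common parameters
$$h\in r\mathbb Z\cap[\varepsilon^3,2\varepsilon^3],\qquad s\in\Delta\mathbb Z\cap[r,2r],\qquad \xi\in\Delta\mathbb Z\cap[0,r^2).$$
Stop when both outcomes are admissible and the colored graphs are isomorphic. Assign each node $i$ independently to a landmark drawn from $\psi(i)$. Match as many nodes as possible between corresponding landmarks, and match the rest arbitrarily. If no trial succeeds, return any permutation.

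**Complexity analysis.** Dynamic programming computes (2), and there are polynomially many trials. The algorithm therefore runs in polynomial time apart from its calls to GI.

**Theorem 1 (Graph isomorphism).**

(a) *For $\alpha>1/2$, the algorithm has risk $O(n^{-c_\alpha})$ on $\mathcal H_\alpha$, where $c_\alpha=(2-1/\min(\alpha,1))/3000$. In particular, this risk is attainable in quasi-polynomial time.*

(b) *For any $\alpha,c>0$, a polynomial-time aligner with risk $O(n^{-c})$ on $\mathcal H_\alpha$ gives a randomized polynomial-time algorithm for GI.*

### 3.2 Hardness of sorting

The algorithm needs the rows to form a connected set of dimension below 2. If either condition is dropped, that set can contain circles or discs with no marked direction. Their rotations can hide an LWE secret, while sampling noise conceals the LWE error.

**Theorem 2 (Lattice hardness at every polynomial rate).** *Let $\mathcal C$ be $\mathcal H_\alpha$ with $\alpha\le1/2$, or $\mathcal G_\alpha$ with $\alpha\ge1$. There is a constant $C_*$, depending only on $\mathcal C$, with the following property. Suppose that $m$ is large and $m^{C_*}\le n\le2^{m/5}$. An aligner with running time $T_n$ and risk at most $m^{-C_*}$ on $\mathcal C$ solves $\mathrm{GapSVP}_{n^6}$ in dimension $m$ in randomized time $\mathrm{poly}(n)\,T_n$. Consequently:*

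(a) *For any $c>0$, a polynomial-time aligner with risk $O(n^{-c})$ solves GapSVP within some polynomial factor in randomized polynomial time. The same implication holds for quasi-polynomial time.*

(b) *Suppose that, for some $\kappa\in(0,1)$, GapSVP with factor $2^{m^\kappa}$ has no randomized algorithm running in time $2^{m^\kappa}$. Then no polynomial-time aligner has risk $O((\log n)^{-3C_*/\kappa})$.*

The assumption in (b) is consistent with known lattice algorithms for $\kappa<1/2$. Under it, the polynomial-time baseline is optimal on these classes up to the power of the logarithm.

Lattice hardness also appears on smooth graphons with uniform latent variables, at faster rates.

**Theorem 3 (Smooth graphons).** *Let $\alpha\ge1$ and $c>\alpha/(1+\alpha)$. A polynomial-time aligner with risk $O(n^{-c})$ on $\mathcal H_\alpha$ solves GapSVP within some polynomial factor in randomized polynomial time. The same implication holds for quasi-polynomial time.*

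Theorems 1(b), 2 and 3 hold even if the aligner is told the model. It may therefore generate training graphs with their true latent variables, provided that training counts toward its running time.

**Table 1:** Cost of a target risk.

| Class | Target risk | Cost |
|---|---|---|
| All classes below | $(\log n)^{-\min(\alpha,1)/2}$ | Polynomial |
| $\mathcal H_\alpha$, $\alpha>1/2$ | $n^{-c}$, $0<c\le c_\alpha$ | Equivalent to GI |
| $\mathcal H_\alpha$, $\alpha\ge1$ | $n^{-c}$, $c>\alpha/(1+\alpha)$ | Lattice-hard |
| $\mathcal H_\alpha$, $\alpha\le1/2$ | $n^{-c}$, any $c>0$ | Lattice-hard |
| $\mathcal G_\alpha$, $\alpha\ge1$ | $n^{-c}$, any $c>0$ | Lattice-hard |

## 4 CONSEQUENCES FOR GRAPHON LEARNING

### 4.1 Sorting and fitting

Averaging misaligned graphs loses signal, so the lower bound reaches the final estimate.

A *sort-and-fit estimator* receives $2\le M\le n$ graphs. It outputs permutations $\pi_t$ and a symmetric matrix $F$, viewed as a step graphon, from a fixed family of at most $n^n$ matrices. With $\bar A=M^{-1}\sum_tA_t^{\pi_t}$, we require
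$$\langle\bar A-F,\ F-\tfrac12\rangle\ge-1/n. \tag{4}$$
The left side vanishes at any stationary point of a least-squares fit with an affine output layer. This remains true when the fit is made to histograms, as in SIGL. The slack allows for rounding.

**Corollary 1.** *Let $\alpha\ge1$ and $c>\alpha/(1+\alpha)$. A polynomial-time sort-and-fit estimator with $\mathbb E\,\delta_2^2(F,\omega)=O(n^{-c})$ on $\mathcal H_\alpha$ solves GapSVP within some polynomial factor in randomized polynomial time.*

Thus, if GapSVP is hard, these estimators cannot beat the exponent $1/2$ on Lipschitz graphons. USVT attains the exponent $2/3$ from a single graph.

### 4.2 Telling graphons apart

The parametric version of SIGL separates graphs according to their generating graphon. Call a test *$\epsilon$-accurate* on a class if, given one graph from each of two models in the class, it distinguishes equal models from models with $\delta_2^2\ge\epsilon$, with success probability at least $2/3$.

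**Corollary 2.** *Theorems 2 and 3 remain true when an aligner of risk $\epsilon$ is replaced by an $\epsilon$-accurate test.*

## 5 CONCLUSION

Sorting samples of a Hölder graphon at some polynomial rate is equivalent to graph isomorphism above smoothness $1/2$. At and below that smoothness, it is lattice-hard. A uniform guarantee of this kind for an efficiently trained sorting network would therefore resolve an open problem in complexity theory.

The lower bounds concern the worst graphon in a class and are compatible with good performance on particular graphons. We have not optimized $c_\alpha$, and the algorithm is not intended for practical use. For Lipschitz graphons, the complexity of exponents between $c_1$ and $1/2$ remains open.

---

# Supplementary Materials

Throughout, $n$ and $m$ are sufficiently large. Fix an efficiently computable $C^\infty$ function $\rho:[0,1]\to[0,1]$ that vanishes near both endpoints and equals 1 on $[1/4,3/4]$. Real arithmetic is performed with polynomially many bits; the resulting errors are exponentially small.

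## A Sorting and Graph Isomorphism

### A.1 Definitions

Let $\omega\in\mathcal H_\alpha$ with $1/2<\alpha\le1$.

- $d(x,y)=\sup_z|\omega(x,z)-\omega(y,z)|$. Thus $d(x,y)\le|x-y|^\alpha\le|x-y|^{1/2}$.
- $o$ is the latent variable of the first graph's root.
- $B_t$ and $u$ are given by (2), using $d$, the root $o$, and paths through arbitrary points of $[0,1]$. Both are 1-Lipschitz for $d$.
- The *cells* are $\lceil r^{-1/\alpha}\rceil$ equal intervals partitioning $[0,1]$. Each has $d$-diameter at most $r$.
- $\mathcal K_s$ is the graph whose vertices are the cells meeting $\{u\le s\}$. Two cells are adjacent if they contain points of this set at $d$-distance at most $s$.
- A *true landmark* is the part of $\{u\le s\}$ in one component of $\mathcal K_s$. Its points have penalty $p=\frac4\Delta(u-s+\Delta)_+$. We add a copy of $o$ with penalty zero as a further true landmark.
- $D_C$ and $E_{CC'}$ are given by (3), using $d,\omega,p$ and infima over true landmarks.

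### A.2 Background

**Lemma 1 (Entrywise estimation).** *With probability $1-O(1/n)$, the empirical distribution function of the latent variables is within $n^{-2/5}$ of the uniform one, and for all $i,j$,*
$$|\hat P_{ij}-P_{ij}|\le\delta,\qquad|\hat d(i,j)-d(\eta_i,\eta_j)|\le3\delta.$$

*Proof.* The first claim follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Put $\Gamma(x,y)=\int\omega(x,z)\omega(y,z)\,dz$, which is $1/2$-Hölder in each variable. With the stated probability, Hoeffding's inequality gives
$$|(A^2)_{il}/n-\Gamma(\eta_i,\eta_l)|\le n^{-2/5}\qquad(i\ne l).$$
We may also assume the standard bound $\|A-P\|_{\rm op}=O(\sqrt n)$.

The set $N_i$ contains every $j$ with $|\eta_i-\eta_j|\le n^{-1/3}$, so $|N_i|\ge n^{2/3}/2$.

Now let $j\in N_i$. Every $z$ is within $O(n^{-2/5})$ of a third node, so $|\Gamma(\eta_i,z)-\Gamma(\eta_j,z)|\le3n^{-1/6}$. Taking $z=\eta_i$ and $z=\eta_j$ shows that $f=\omega(\eta_i,\cdot)-\omega(\eta_j,\cdot)$ satisfies $\int f^2\le6n^{-1/6}$. Hölder continuity gives $\int f^2\ge\|f\|_\infty^4/64$. Hence $d(\eta_i,\eta_j)=O(n^{-1/24})$.

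It follows that, for all $i,j$,
$$|\hat P_{ij}-P_{ij}|\le O(n^{-1/24})+\frac{\|A-P\|_{\rm op}}{\sqrt{|N_i||N_j|}}\le\delta.$$
Restricting the supremum defining $d$ to sampled points changes it by $O(n^{-1/5})$. This proves the last claim. ∎

**Lemma 2 (Landmarks are dense).** *For $h\in[\varepsilon^3,2\varepsilon^3]$, every point is within $d$-distance $4\varepsilon$ of $\{u=0\}\cup\{o\}$.*

*Proof.* Let $\ell(x)=\min\{t\ge1:B_t(x)\le h\}$. Equally spaced steps show that $\ell\le T$. If $\ell(y)=t<\ell(y')$, then $B_t(y)\le h<B_t(y')$, so $u$ has a zero between $y$ and $y'$. Thus $\ell$ is constant on every interval without a zero of $u$.

Suppose that $x$ violates the lemma, and put $R=2\varepsilon$. Take a path from $o$ to $x$ with $\ell(x)$ steps of $d$-length at most $h$. It has more than $2R/h$ steps. For $0\le i\le R/h$, the point $y_i$ lying $i$ steps before $x$ satisfies $\ell(y_i)=\ell(x)-i$ and $d(y_i,x)\le R$.

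The interval $[y_i-R^2,y_i+R^2]\cap[0,1]$ lies within $d$-distance $2R$ of $x$. Hence $\ell$ is constant on it, and these intervals are disjoint. Their total length exceeds $R^3/h\ge4$, a contradiction. ∎

**Lemma 3 (A stable cut).** *For some $h,s$ tried by the algorithm, $\{u\le2r\}$ meets $O(\varepsilon^3/r)$ cells, $[s-\Delta,s+\Delta]\subset[r,2r]$, and $\mathcal K_{s-\Delta}=\mathcal K_{s+\Delta}$.*

*Proof.* On one cell, $B_t$ varies by at most $r$. It therefore comes within $2r$ of at most six values in $r\mathbb Z$. Averaging over the at least $\varepsilon^3/(2r)$ choices of $h$, we find one for which the number of cells is
$$O(T r^{1-1/\alpha}\varepsilon^{-3})=O(\varepsilon^{-9}r^{2-1/\alpha}/r)=O(\varepsilon^3/r).$$
For this $h$, the graph $\mathcal K_s$ increases with $s\in[r,2r]$ and changes at most $r^{-2}$ times. That range contains $\Omega(r^{-9})$ disjoint intervals $[s-\Delta,s+\Delta]$ with $s\in\Delta\mathbb Z$. The graph is constant on one of them. ∎

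**Lemma 4 (Both samples find the same landmarks).** *Assume the event of Lemma 1, take $h,s$ from Lemma 3, and use a root within $d$-distance $\delta$ of $o$. Then the sample landmarks correspond bijectively to the true landmarks, the outcome is admissible, and*
$$|\hat D_C(i)-D_C(\eta_i)|+|\hat E_{CC'}-E_{CC'}|=O(\Delta).$$

*Proof.* Every interval of length $\delta^2$ contains a node. So every point has a node of its own cell within $d$-distance $\delta$. Replacing the points of a path by nodes, and conversely, gives $|\hat B_t(i)-B_t(\eta_i)|\le5\delta$. The same bound holds for $\hat u$.

Form a graph on cells from the kept nodes and their edges. Since $6\delta<\Delta$, it lies between $\mathcal K_{s-\Delta}$ and $\mathcal K_{s+\Delta}$, so it equals $\mathcal K_s$. Kept nodes in one cell are joined because $r+3\delta\le s$. This gives the bijection.

Passing between a point and a nearby node changes the penalty by $O(\delta/\Delta)=O(\Delta)$. Each true landmark has a point of penalty zero, because $\mathcal K_s=\mathcal K_{s-\Delta}$. The true infima in (3) are therefore at most 1.

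Outside the root landmark, a point or node with penalty at most 2 has $u$ or $\hat u$ at most $s-\Delta/2$. Its counterpart then belongs to the corresponding landmark. Transferring near-minimizers first to the sample and then back proves the displayed bound.

There are $O(\varepsilon^3/r)$ landmarks. Each is connected through $O(\varepsilon^3/r)$ cells by steps of length $O(r)$, so its diameter is $O(\varepsilon^3)$. Each has a node of penalty $O(\Delta)$. Lemma 2 gives the remaining condition for admissibility. ∎

### A.3 Theorem 1 proof

**Part (a).** Assume the event of Lemma 1 for both graphs. Its failure adds $O(1/n)$ to the risk.

*Some trial succeeds.* Choose the second root, $h$ and $s$ so that Lemma 4 applies to both graphs. Corresponding values of $\hat E$ differ by $O(\Delta)$.

Nodes of equal latent rank are within $d$-distance $\delta$, so their values of $\hat D_C$ also differ by $O(\Delta)$. There are at most $1/r$ landmarks, and the denominator of $\psi$ is at least $\varepsilon\ge r$. Corresponding masses therefore differ by $O(\Delta/r^2)=O(r^8)$.

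There are $O(r^{-2})$ pairs of numbers to round. Each pair is separated by $O(r^8/\Delta)=O(r^{-2})$ shifts. Since there are at least $r^{-8}$ shifts, some shift separates no pair. The colored graphs are then isomorphic.

*Every successful trial is accurate.* Suppose that $i,j$ are assigned to $C,C'$. By admissibility, they lie within $d$-distance $O(\varepsilon)$ of every node of $C$ and $C'$, respectively. Penalties are nonnegative, and each landmark has a node of penalty at most $\varepsilon$. Thus $|P_{ij}-\hat E_{CC'}|=O(\varepsilon)$.

The isomorphism preserves $\hat E$ and the masses up to $r^2$. Pairs of nodes matched through landmarks therefore have error $O(\varepsilon)$. The expected fraction of other nodes is $O(r^{-1}(r^2+n^{-1/2}))=O(r)$. The risk is $O(\varepsilon^2+r)=O(n^{-c_\alpha})$.

**Part (b).** Let $H$ be a graph on $k$ vertices. Set $S_{uu}=1$, and for $u\ne v$ set $S_{uv}=-1$ on edges and $S_{uv}=0$ on non-edges. Divide $[0,1]$ into $k$ equal intervals. If $x,y$ have local coordinates $t,t'\in[0,1]$ in intervals $u,v$, put
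$$\omega_H(x,y)=\tfrac12+\lambda S_{uv}\rho(t)\rho(t').$$
This lies in $\mathcal H_\alpha$ when $\lambda$ is a small constant times $k^{-\alpha}$.

Given $H,H'$, sample one graph from each graphon and run the aligner. If $H\cong H'$, the pairs $(A,P)$ and $(A',P')$ have the same law. For $n$ a large power of $k$, the error is then at most $\lambda^2k^{-5}$ with probability $1-o(1)$. With the same probability, each interval has at least $n/(4k)$ nodes with $\rho=1$.

In the first graph, draw two such nodes independently from each interval. By Markov's inequality, a given pair of draws has entrywise error above $\lambda/10$ with probability $O(k^{-3})$. With probability $1-O(1/k)$, no pair does.

In that case the partners of the two nodes from $u$ lie in a common interval $f(u)$, and both have $\rho\ge0.9$. For $u\ne v$, comparing entries gives $S'_{f(u)f(v)}=S_{uv}$. Thus $f$ is an isomorphism. We accept only after verifying this, so nonisomorphic inputs are always rejected. ∎

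## B Sorting and Lattices

### B.1 Definitions

Write $e(t)=e^{2\pi it}$. Distances between phases are taken modulo 1.

**Digits.** Let $Q$ be the product of the first $m$ odd primes. Then $Q\ge3^m$, and each prime is at most $m^2$. Take $m^3$ LWE samples with $\sigma=n^{-5}$, where $m\le n\le2^{m/5}$.

Choose integers $u_p$ with $1/Q=\sum_{p\mid Q}u_p/p\bmod1$. For $v=(i,p)$, put $p_v=p$ and
$$\zeta_v=\mathbf s_i\bmod p,\qquad c_{jv}=u_p(\mathbf a_j)_i\bmod p.$$
The *digits* $\zeta$ determine $\mathbf s$ by the Chinese remainder theorem, and
$$\mathbf a_j^\top\mathbf s/Q=L(\zeta)_j:=\sum_v c_{jv}\zeta_v/p_v\bmod1.$$
Small primes thus encode equations at exponentially fine precision. This keeps the graphon small.

With probability at least $1-2^{-m}$,
$$\|b-L(\zeta)\|_\infty\le n^{-4},\qquad \|L(\zeta')-L(\zeta)\|_\infty\ge\tfrac14\quad\text{for all }\zeta'\ne\zeta. \tag{5}$$
The first bound is a Gaussian tail estimate. For the second, the coordinates of a fixed difference are independent and uniform on a nontrivial finite subgroup of the circle. Each has size at least $1/4$ with probability at least $1/3$. A union bound gives failure probability at most $Q^m(2/3)^{m^3}$.

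**Links and features.** For equation $j$, form a cycle with one *link* $(v,c_{jv})$ for each digit. If $c_{jv}=0$, use the two links $(v,1)$ and $(v,p_v-1)$ instead. Every link now has a coefficient in $\{1,\dots,p_v-1\}$, and every cycle has length $T_j\ge3$.

Introduce a complex coordinate $g_v$ for each digit. For cycle $j$, introduce coordinates $f_{j,t}$ with $t$ taken modulo $T_j$. Number all these coordinates $\ell=1,\dots,D$.

A *piece* is a link together with a residue $z\bmod p_v$. Let $K$ be the number of pieces. Both $K$ and $D$ are at most $m^8$.

Consider a piece whose link is number $t\in\{1,\dots,T_j\}$ of cycle $j$ and has label $(v,c)$. Given an amplitude $R\in[0,1]$ and a phase $\theta$, define $Z\in\mathbb C^D$ by
$$f_{j,t-1}=R\,e(\theta),\qquad g_v=R\,e(z/p_v),\qquad f_{j,t}=R\,e(\theta+cz/p_v-\beta_{j,t}). \tag{6}$$
All other coordinates vanish. Here $\beta_{j,t}=b_j$ for $t=T_j$, and $\beta_{j,t}=0$ otherwise.

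Let $\mu_b$ be the law of $Z$ for a uniform piece, a uniform phase and a random amplitude, all independent. The amplitude law is specified below and always satisfies $\Pr(R=1)\ge1/2$.

**Kernel.** Let $k_\ell$ be the number of pieces that use coordinate $\ell$. Put
$$\Psi(Z,\tilde Z)=\sum_{\ell=1}^D\frac{\ell}{k_\ell}\operatorname{Re}\big(Z_\ell\overline{\tilde Z_\ell}\big).$$
Then $|\Psi|\le3D$, and $\Psi$ is unchanged when any coordinate is rotated in both arguments.

**Graphons.** Divide $[0,1]$ into $K$ equal intervals, one per piece, with local coordinate $y\in[0,1]$. Define $Z(x)$ by (6) and set
$$\omega_b(x,x')=\tfrac12+\lambda\Psi(Z(x),Z(x')).$$
We use three choices.

- **(I)** Take $(R,\theta)=(\rho(H_1(y)),H_2(y))$, uniform latent variables and $\lambda=m^{-13}$. Here $(H_1,H_2)$ is the Hilbert curve from $(0,0)$ to $(1,0)$. It is $1/2$-Hölder and carries Lebesgue measure to Lebesgue measure on the square. The Hölder constant of $\omega_b$ is $O(\lambda D\sqrt K)$, so $\omega_b\in\mathcal H_\alpha$ for all $\alpha\le1/2$.
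- **(II)** Take $(R,\theta)=(\rho(y),2y)$ and $\lambda=m^{-9-8\alpha}$. The latent law is uniform on the middle halves of the intervals.
- **(III)** Take $(R,\theta)=(\rho(y),Ny)$ and uniform latent variables. For a fixed $\nu>0$, set
$$N=\lceil n^{1/(2+2\alpha)+\nu}\rceil,\qquad\lambda=m^{-9-8\alpha}N^{-\alpha}.$$

In (II) and (III), derivatives of order $q\ge1$ are $O(\lambda D(KN)^q)$, with $N=2$ in (II). By interpolation, the models lie in $\mathcal G_\alpha$ and $\mathcal H_\alpha$, respectively.

For $\mu_b$, use $R=1$ in (II), and $R=\rho(U)$ with $U$ uniform in (I) and (III). The feature law of $\omega_b$ is exactly $\mu_b$ in (I) and (II). In (III), it is carried by spirals that approximate $\mu_b$.

### B.2 Background

**Lemma 5 (Samples hide the secret).** *If $\|b-L(\zeta)\|_\infty\le n^{-4}$ for some $\zeta$, then the $n$-node graphs from $\omega_b$ and $\omega_0$ are within total variation distance $O(n^{-2})$.*

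*Proof.* First suppose that the features have laws $\mu_b$ and $\mu_0$.

In each cycle, set $\phi_0=0$ and $\phi_t=\phi_{t-1}+c\zeta_v/p_v$ for $1\le t<T_j$, where $(v,c)$ labels link $t$. Rotate $f_{j,t}$ by $\phi_t$ and $g_v$ by $\zeta_v/p_v$. In (6), substitute $\theta'=\theta+\phi_{t-1}$ and $z'=z+\zeta_v$. Every link keeps its form except the last, which acquires $\beta=L(\zeta)_j$.

The rotation therefore carries $\mu_0$ to $\mu_{L(\zeta)}$. It preserves $\Psi$, so these two laws generate the same random graph. Replacing $L(\zeta)$ by $b$ changes each edge probability by $O(n^{-4})$. This proves the lemma in (I) and (II).

In (III), we must also replace the spiral law by $\mu_b$, and likewise for $b=0$. Do this one node at a time. Condition on its piece and on the features of all other nodes.

The node's row has a product law $\Phi(y,\theta)$ with means $\frac12+\rho(y)a_l(\theta)$, where $|a_l|\le a:=3\lambda D\le1/4$. Its $q$th derivative with respect to the amplitude, divided by $\Phi$, is
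$$q!\sum_{|S|=q}\ \prod_{l\in S}a_l\chi_l,$$
where the Bernoulli scores $\chi_l$ are independent, centered and bounded by 4. The summands are orthogonal. Cauchy–Schwarz and the chain rule give
$$\|\partial_y^q\Phi\|_1\le C_q(1+a\sqrt n)^q\le C_q'(Nn^{-\nu})^q.$$

The function $\Phi$ is smooth and periodic in both variables. Expanding it in a Fourier series and integrating by parts $q\ge2$ times,
$$\Big\|\int\Phi(y,Ny)\,dy-\iint\Phi\Big\|_1\le\sum_{l\ne0}\|\hat\Phi(-lN,l)\|_1=O(n^{-\nu q}).$$
Take $q\ge3/\nu$ and sum over the $n$ nodes. ∎

A *test moment* is the mean of a monomial of degree at most $m^2+1$ in at most three coordinates and their conjugates. There are $\mathrm{poly}(m)$ test moments.

**Lemma 6 (An alignment reveals the secret).** *There is an absolute constant $C_0$ with the following property. Let $(Z,Z')$ be random vectors with coordinates of modulus at most 1. Suppose that their test moments are within $m^{-C_0}$ of those of $\mu_0$ and $\mu_b$, respectively. Suppose also that, for an independent copy $(\tilde Z,\tilde Z')$,*
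$$\mathbb E\big(\Psi(Z,\tilde Z)-\Psi(Z',\tilde Z')\big)^2\le m^{-C_0}.$$
*Then some $\zeta'$ satisfies $\|L(\zeta')-b\|_\infty\le1/10$. It can be computed in polynomial time from the second moments of $(Z,Z')$.*

*Proof.* Call a quantity *small* if it is at most $m^{C-C_0/2}$ for an absolute constant $C$ independent of $C_0$.

*Each coordinate plane is preserved.* Under $\mu_b$, we have $\mathbb EZ_\ell Z_{\ell'}=0$ for all $\ell,\ell'$, and $\mathbb EZ_\ell\overline{Z_{\ell'}}=0$ for $\ell\ne\ell'$. Indeed, on one link, averaging over $\theta$ removes all these products except $g_v^2$ and $f_{j,t-1}\overline{f_{j,t}}$, up to conjugation. Averaging over $z$ removes these, since $p_v$ is odd and $c\not\equiv0\pmod{p_v}$.

Define $F\in\mathbb R^{2D}$ by
$$F_\ell=\Big(\frac{2K}{k_\ell\,\mathbb ER^2}\Big)^{1/2}(\operatorname{Re}Z_\ell,\operatorname{Im}Z_\ell),$$
and define $F'$ in the same way. Both second-moment matrices differ from the identity by a small amount. Multiply each vector by the inverse square root of its matrix. This changes it by a small amount and makes the matrix exactly the identity.

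Let $W$ be diagonal, with entry $w_a=\ell$ on both coordinates $a$ of plane $\ell$. Before this correction, $\Psi=(\mathbb ER^2/2K)F^\top W\tilde F$. Hence $\mathbb E(F^\top W\tilde F-F'^\top W\tilde F')^2$ is small. With $G=\mathbb EF'F^\top$, it equals
$$\sum_{a,a'}(w_a-w_{a'})^2G_{aa'}^2+\sum_aw_a^2\Big(1-\sum_{a'}G_{aa'}^2\Big)+\sum_{a'}w_{a'}^2\Big(1-\sum_aG_{aa'}^2\Big).$$
All terms are nonnegative because $G$ is a contraction. The weights are positive integers, so the expression is at least $\sum_\ell(2-\|G_\ell\|_{\rm F}^2)$, where $G_\ell$ is the diagonal block of plane $\ell$.

Let $O_\ell$ be the orthogonal polar factor of $G_\ell$. The singular values $s_1,s_2$ of $G_\ell$ lie in $[0,1]$, so
$$\mathbb E|F'_\ell-O_\ell F_\ell|^2=4-2(s_1+s_2)\le2(2-\|G_\ell\|_{\rm F}^2).$$
Thus $Z'_\ell-O_\ell Z_\ell$ is small in $L^2$. The test moments of $\mu_b$ therefore differ by a small amount from those of the image of $\mu_0$ under $(O_\ell)$.

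*The angles solve the equations.* Write $O_\ell$ as $w\mapsto e(\phi_\ell)w$ or $w\mapsto e(\phi_\ell)\bar w$.

Under both $\mu_0$ and $\mu_b$, the moment $\mathbb Eg_v^{p_v}$ equals the same real number, which is at least $1/(2K)$. Applying $O_v$ multiplies it by $e(p_v\phi_v)$. So $\phi_v$ is within a small distance of some $\zeta'_v/p_v$, which we find by rounding.

For link $t$ of cycle $j$, consider $\mathbb E f_{j,t-1}g_v^c\overline{f_{j,t}}$. Only the pieces of that link contribute. Under $\mu_b$ it equals $\gamma\,e(\beta_{j,t})$, where $\gamma=(p_v/K)\,\mathbb ER^{c+2}\ge1/(2K)$.

Under the image of $\mu_0$, this moment is zero unless the three maps are all rotations or all reflections. In those two cases it equals $\gamma\,e(\phi_{j,t-1}+c\phi_v-\phi_{j,t})$. The value zero is excluded when $C_0$ is large. Therefore
$$\phi_{j,t-1}+c\phi_v-\phi_{j,t}-\beta_{j,t}$$
is small modulo 1. Summing around the cycle cancels the $\phi_{j,t}$ and shows that $L(\zeta')_j-b_j$ is small. For large $C_0$, it is at most $1/10$. ∎

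### B.3 Theorems 2 and 3 proofs

Let $\epsilon_n$ be the aligner's risk. Let $e_n$ be the rate in (1), namely $n^{-2/3}$ in (I) and $\log n/n$ otherwise. Suppose that
$$\epsilon_n+e_n\le\lambda^2m^{-C_0-1},\qquad n^{1/3}\ge m^{C_0+1},\qquad\text{and, in (III), }N\ge m^{C_0+3}. \tag{7}$$

Given an LWE instance satisfying (5), sample $A$ from $\omega_0$ and $A'$ from $\omega_b$. Record their features $Z_i,Z'_i$, and run the aligner to obtain $\pi$. If the aligner asks for the model, give it $\omega_0$.

For the analysis only, let $\tilde P(\cdot)$ be the least-squares estimator in (1), with entries in $[0,1]$. If both graphs came from $\omega_0$, the triangle inequality would give
$$\mathbb E\|\tilde P(A)-\tilde P(A')^\pi\|^2=O(\epsilon_n+e_n).$$
The loss on the left is bounded and depends only on the graphs and the aligner's coins. By Lemma 5, the bound also holds for our pair. Applying (1) again, to $\omega_0$ and $\omega_b$, gives
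$$\mathbb E\|P-P'^\pi\|^2=O(\epsilon_n+e_n).$$

Apply Lemma 6 to $(Z_i,Z'_{\pi(i)})$ with $i$ uniform. By (7) and Markov's inequality, its condition on $\Psi$ holds with probability $1-O(1/m)$.

By Hoeffding's inequality, all empirical test moments are within $n^{-1/3}$ of their means with probability $1-o(1)$. In (I) and (II), these means are those of $\mu_0$ and $\mu_b$. In (III), they differ by $O(m^2/N)$, since integration by parts gives $\int\rho(y)^qe(lNy)\,dy=O(q/N)$ for $l\ne0$. The moment condition therefore holds too.

Lemma 6 returns $\zeta'$ with $\|L(\zeta')-b\|_\infty\le1/10$, and (5) forces $\zeta'=\zeta$. This inequality can be checked, so $m$ repetitions recover $\mathbf s$ with overwhelming probability.

Since $n\le2^{m/5}$, we have $\sigma Q\ge(3/2)^m$. Fact 1 now solves GapSVP with factor $\tilde O(mn^5)\le n^6$ in time $\mathrm{poly}(n)\,T_n$.

**Theorem 2.** Use (I) or (II). There $\lambda$ is a fixed negative power of $m$, so (7) holds when $C_*$ is large. For (a), take $n$ to be a sufficiently large fixed power of $m$. For (b), take $n=2^{\lceil m^{\kappa/2}\rceil}$. The assumed risk is then $O(m^{-3C_*/2})$, while the approximation factor and the running time are $2^{O(m^{\kappa/2})}$. This contradicts the assumption.

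**Theorem 3.** We may assume $c<1$. Use (III), with $\nu$ so small that $c':=\alpha/(1+\alpha)+2\alpha\nu<c$. Then $\lambda^2\ge n^{-c'}/\mathrm{poly}(m)$. Hence (7) holds when $n$ is a sufficiently large fixed power of $m$. ∎

### B.4 Corollaries 1 and 2 proofs

**Corollary 1.** Use the parameters of Theorem 3. Sample the odd-numbered graphs from $\omega_0$ and the even-numbered graphs from $\omega_b$. By Lemma 5 and Markov's inequality, $\delta_2^2(F,\omega_0)\le mn^{-c}$ with probability $1-o(1)$.

Put $U=F-\frac12$ and $X_t=P_t^{\pi_t}-\frac12$. Let $\bar X$ be the mean of the $X_t$, and let $w=\|\omega_0-\frac12\|_{L^2}\le3\lambda D$.

Hoeffding's inequality and a union bound over permutations and possible outputs give, with probability $1-o(1)$,
$$\langle A_t^{\pi_t}-P_t^{\pi_t},U\rangle\le C\sqrt{\log n/n}\,\|U\|\qquad\text{for every }t.$$
Condition (4) then implies $\|U\|\le\|\bar X\|+O(\sqrt{\log n/n})$. Since $\|U\|\ge w-\delta_2(F,\omega_0)$, we obtain
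$$\|\bar X\|^2\ge w^2-O\big(w\sqrt{mn^{-c}}\big).$$

Each $\|X_t\|^2$ is a quadratic function of the empirical second moments of its features. The second moments of $\mu_b$ do not depend on $b$. Hence, with probability $1-o(1)$, for every $t$,
$$\|X_t\|^2\le w^2+\lambda^2\,\mathrm{poly}(m)\,(n^{-1/3}+N^{-1}).$$
It follows that
$$\frac1{M^2}\sum_{t,t'}\|X_t-X_{t'}\|^2=\frac2M\sum_t\|X_t\|^2-2\|\bar X\|^2\le\lambda^2\,\mathrm{poly}(m)\,n^{-\Omega(1)}.$$

At least $4/9$ of the pairs have opposite parity. If $n$ is a large enough power of $m$, one such pair has error at most $\lambda^2m^{-C_0}$. We apply Lemma 6 to every such pair and finish as in Section B.3. ∎

**Corollary 2.** Choose the parameters so that (7) holds with $\epsilon_n$ equal to the accuracy of the test.

To check a guess $\zeta_v=z$, replace $b_j$ by $b_j-c_{jv}z/p_v$ and then set $c_{jv}=0$, for every $j$. Build the two graphons for this modified instance and give one sample of each to the test.

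If the guess is correct, Lemma 5 makes the test's input $O(n^{-2})$-close to two samples of one model. If it is wrong, (5) shows that no digit vector comes within $1/10$ of the modified target. Applying Lemma 6 to an arbitrary coupling of the latent laws then gives $\delta_2^2\ge\lambda^2m^{-C_0}\ge\epsilon_n$.

Repetition decides each guess with overwhelming probability. There are at most $m^4$ guesses, so we recover $\mathbf s$ and apply Fact 1. ∎

## C Proposition 1 proof

Put $a=\min(\alpha,1)$. Matching equal latent ranks gives error
$$O\Big(n^{-1}\sum_i|\eta_{(i)}-\eta'_{(i)}|^{2a}\Big).$$
For uniform latent variables, each order statistic has variance $O(1/n)$, so the expectation is $O(n^{-a})$. On $\mathcal G_\alpha$, the average is at most the $L^1$ distance between the two empirical distribution functions, whose expectation is $O(n^{-1/2})$.

With unlimited time, minimize $\|\tilde P(A)-\tilde P(A')^\pi\|$ over all permutations. The claimed rates follow from (1) and the triangle inequality.

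For polynomial time, let $\hat P$ be the USVT estimate, clipped to $[0,1]$, and take $k=\lceil(\log n)^{1/4}\rceil$. Cluster its rows by a constant-factor $k$-means algorithm (Kanungo et al., 2004). Let $\Pi$ be the projection that averages within clusters.

Comparison with $k$ equal latent intervals gives $\mathbb E\|\hat P-\Pi\hat P\|^2=O(k^{-2a})$. By symmetry, $\|\hat P-\Pi\hat P\Pi\|\le2\|\hat P-\Pi\hat P\|$. Each graph therefore has a $k$-block estimate with mean squared error $O(k^{-2a})$.

The distance between these two estimates under a matching depends only on its $k\times k$ table of cluster counts. Enumerate the tables whose entries are multiples of $\lceil n/k^4\rceil$ and whose margins do not exceed the cluster sizes. There are at most $(k^4+1)^{k^2}\le n$ of them. Extend each to a matching and keep the best.

Rounding down the optimal table affects an $O(k^{-2})$ fraction of the nodes. The resulting risk is $O(k^{-2a})=O((\log n)^{-a/2})$. ∎
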